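# Timing Abstraction of Perturbed Event-Triggered LTI Systems: When Can Spurious Behavior Be Removed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed safety automata are used to over-approximate the sampling behavior of perturbed event-triggered LTI systems. We ask whether, at a given disturbance bound $W$, such an automaton can also be kept from generating behavior far from any real one. We answer this in any dimension, for small $W>0$ and a full-rank disturbance matrix. The initial states lie near an attracting invariant circle of directions, on which the unperturbed loop is nondegenerate, quasi-periodic, and has a non-constant inter-event time. Arbitrarily precise automata exist if and only if the fastest and the slowest mean rotation that the disturbance can impose are both rational. Otherwise every timed automaton has an error bounded below independently of $W$. Over a finite horizon, one Diophantine quantity bounds the size of the smallest one-clock abstraction from both sides. The bounds $W$ at which abstraction fails form a set of positive measure. For a positive-measure family of planar $\mathcal L_2$-based designs, this set is also nowhere dense.

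## I. Introduction

Event-triggered control (ETC) saves bandwidth in networked control systems, but its aperiodic traffic is hard to schedule. Kolarijani and Mazo [2] proposed to model this traffic by a timed safety automaton (TSA) whose locations are cones of the state space. Kolarijani, Mazo and Keviczky [1] extended the approach to perturbed systems with the $\mathcal L_2$-based triggering mechanism of [3], and further extensions are given in [4], [5]. The guarantee offered by these models is one-sided: every real sequence of inter-event times is generated by the automaton. The automaton may also generate sequences that no disturbance produces, and a scheduler has to provide for them. In [1] the disturbance is named as a possible cause of the poor precision obtained. It is natural to ask whether the disturbance really limits what an automaton can capture.

Two-sided results are known in other settings. Approximately bisimilar models exist under incremental stability [6], which the quasi-periodic motion considered here lacks. Liu [7] obtains complete abstractions by allowing the disturbance bound to grow. Gleizer and Mazo [8] construct a bisimilar model of a modified, unperturbed periodic ETC loop, and general size limits for abstractions of deterministic systems appear in [9]. Closest to this study, [10] observes that $l$-complete abstractions of an irrational rotation never attain its average, and [11] applies rotation theory to unperturbed planar ETC; see also [12]. These last results concern a deterministic phase. A disturbance can steer the phase, and so might be expected to make every small error of an automaton realizable.

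In this study we keep the disturbance bound $W$ fixed and show that this expectation is correct only for certain $W$. Under Assumption 1 and for small $W>0$, two extremal rotation numbers $\rho_\pm(W)$ decide the matter. Arbitrarily precise TSAs exist exactly when both are rational (Theorem 1), and their rational approximations govern the size of finite-horizon abstractions (Theorem 2). Both cases occur, and they can be interleaved like the gaps and the points of a Cantor set of positive measure (Theorem 3). We borrow the boundary map of [13], classical invariant manifold theory, and the theory of circle maps and mode locking.

## II. Preliminaries

$\mathbb S$ and $\mathbb B$ denote the unit sphere and the closed unit ball of $\mathbb R^n$, $n\ge2$. Finite sequences are compared in the maximum norm. Circle maps preserve orientation and are identified with their lifts to $\mathbb R$. The rotation number $\rho(f)$ is continuous and monotone in $f$, is strictly monotone where it is irrational, and satisfies $|f^k(\theta)-\theta-k\rho(f)|\le1$. By Denjoy's theorem, a $C^2$ diffeomorphism with irrational rotation number is topologically conjugate to a rotation [14]. We also use two known results.

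**Proposition 1** (Herman [15]). *Along a $C^1$ path of $C^3$ circle diffeomorphisms with non-constant rotation number, the rotation number is irrational on a set of positive Lebesgue measure.*

**Proposition 2** ([16], [17]). *Let $\Phi_\delta$ be a smooth family of local diffeomorphisms. Let $\Phi_0$ map a smooth closed curve diffeomorphically onto itself, with irrational rotation number. Suppose the normal bundle of the curve splits invariantly into an exponentially contracted and an exponentially expanded part, either of which may be trivial.*

*Then, for each $r$ and small $|\delta|$, the curve persists. Its local stable manifold carries a submersion $\Theta_\delta$ onto $\mathbb R/\mathbb Z$, whose level sets are the strong stable manifolds, and $\Theta_\delta\circ\Phi_\delta=g_\delta\circ\Theta_\delta$ for a circle diffeomorphism $g_\delta$. These objects are $C^r$, jointly with $\delta$.*

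The rate conditions of [16], [17] hold here for every $r$, because the map on the curve is uniquely ergodic with Lyapunov exponent zero.

### A. $\mathcal L_2$-Based ETC System

As in [1], the dynamics after a sample $x\neq0$ are

$$\dot\xi=A\xi-BKx+E\omega,\qquad \xi(0)=x,\qquad |\omega(t)|^2\le W|x|^2, \tag{1}$$

with $\omega$ measurable. The next sample is taken when $\xi$ first reaches the ellipsoid

$$(\xi-x)^TM(\xi-x)=x^TNx. \tag{2}$$

We allow any $M,N\succ0$. The design of [3] takes $K=B^TP$ and

$$\begin{gathered}PA+A^TP-PBB^TP+I+\gamma^{-2}PEE^TP=0,\\ M=(1-\beta^2)I+K^TK,\qquad N=\tfrac12(1-\beta^2)I+K^TK.\end{gathered} \tag{3}$$

By homogeneity, only the directions of the samples matter. A *step* is a triple $(x,t,x')$ such that some admissible $\omega$ leads from $x\in\mathbb S$ to an event at time $t$ with direction $x'\in\mathbb S$. For $\omega=0$ we write $\xi_0(t,x)$ for the solution and $(x,\tau_0(x),f_0(x))$ for the step.

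**Assumption 1.** $E$ has rank $n$, and there is a smooth closed curve $\Gamma\subset\mathbb S$ with the following properties.

1. For $x\in\Gamma$, $\tau_0(x)$ is finite. At that time the normal $\nu=M(\xi_0-x)$ satisfies $\nu^T\dot\xi_0>0$ and $\nu^T\xi_0\ne0$.
2. $f_0$ is a local diffeomorphism near $\Gamma$. It maps $\Gamma$ diffeomorphically onto itself with irrational rotation number $\rho_0$, and contracts the normal bundle exponentially.
3. $\tau_0$ is not constant on $\Gamma$.

Section IV shows that designs (3) satisfying this assumption exist in every dimension.

### B. Extremal Rotation Numbers

Proposition 2, applied to $f_0$, gives a phase $\Theta_0$ near $\Gamma$ with $\Theta_0\circ f_0=g_0\circ\Theta_0$. Fix a sufficiently thin closed tubular neighborhood $U$ of $\Gamma$, with $f_0(U)\subset\operatorname{int}U$ and with boundary transverse to the level sets of $\Theta_0$. For $n=2$ we have $U=\Gamma=\mathbb S$, so all initial states are covered. Distances on $U$ are measured in an adapted metric, in which $Df_0$ contracts $\ker d\Theta_0$ by a factor $\mu<1$.

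An *execution* is a chain of steps $(x_j,t_j,x_{j+1})$, $0\le j<k$, with $x_0\in U$. Its *timing* is $(t_0,\dots,t_{k-1})$, and $\mathcal T_k$ is the set of all timings of length $k$. For small $W$, executions stay in $U$ and each $x_{j+1}$ is close to $f_0(x_j)$. We can therefore lift them to the cyclic cover of $U$, on which phases are real numbers. Define

$$\rho_+(W)=\lim_{k\to\infty}\frac1k\sup\,[\Theta_0(x_k)-\Theta_0(x_0)],$$

with the supremum taken over executions. Define $\rho_-(W)$ in the same way with the infimum.

### C. Timed Safety Automaton

A TSA [18], [19] has finitely many locations, some of them initial, and finitely many clocks that start at zero. Guards and invariants compare clocks, or their differences, with rational constants. Edges may reset clocks, and each edge represents one event.

Let $\mathcal L_k(\mathcal A)$ be the set of sequences of delays in the runs of $\mathcal A$ with $k$ edges. We call $\mathcal A$ *sound* if $\mathcal T_k\subseteq\mathcal L_k(\mathcal A)$ for all $k$. We call it *simple* if, as in [1], it has one clock, which every edge resets.

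### D. Problem Statement

For a horizon $H\in\mathbb N\cup\{\infty\}$, let $\operatorname{err}_H(\mathcal A)$ be the supremum, over finite $k\le H$, of the Hausdorff distance between $\mathcal L_k(\mathcal A)$ and $\mathcal T_k$. Let $\operatorname{size}(H,\varepsilon)$ be the least number of locations of a sound simple TSA with $\operatorname{err}_H\le\varepsilon$, or $\infty$ if there is none.

**Problem 1.** For which $W$ can $\operatorname{err}_\infty$ be made arbitrarily small? How does $\operatorname{size}(H,\varepsilon)$ grow with $H$?

The answer involves the following quantity. For $s\ge0$, let $Q(s)$ be the least integer $q$ such that each of the intervals

$$[\rho_--s,\ \rho_-]\qquad\text{and}\qquad[\rho_+,\ \rho_++s]$$

contains a fraction with denominator at most $q$. Thus $Q(0)$ is finite if and only if both $\rho_\pm$ are rational. We set $1/\infty=0$.

## III. Two-Sided Abstractions of Event-Triggered LTI Systems

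We proceed in three stages: 1) we find two phases that measure how fast and how slowly the disturbance can turn the state, 2) we use them to construct an automaton, and 3) we bound the size of every automaton from below. Assumption 1 is in force and $W\le W_0$, where $W_0$ is decreased finitely many times. The letter $C$ denotes constants independent of $W$.

### A. Extremal Phases

**Lemma 1.** *There are smooth maps $T,G$, defined for $x\in U$, $u\in\mathbb B$ and small $|\delta|$, such that the steps from $x$ for $W=\delta^2$ are exactly the triples $(x,T(x,u,\delta),G(x,u,\delta))$. These maps equal $\tau_0,f_0$ at $\delta=0$ and are invariant under $(u,\delta)\mapsto(-u,-\delta)$.*

*For each covector $\ell\ne0$ at $f_0(x)$, the function $u\mapsto\ell\,\partial_\delta G(x,u,0)$ has no critical point in $\mathbb B$. Its restriction to $\partial\mathbb B$ has exactly two: a nondegenerate maximum and its antipode.*

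*Proof.* See Appendix.

**Lemma 2.** *For small $|\delta|$ there are phases $\Theta_\delta$ on $U$, circle diffeomorphisms $g_\delta$, and maps $u_\delta:U\to\partial\mathbb B$. They are $C^6$ jointly with $\delta$ and extend $\Theta_0,g_0$. The deficiency*

$$D_\delta(x,u)=\delta^{-1}\big[g_\delta(\Theta_\delta(x))-\Theta_\delta(G(x,u,\delta))\big]$$

*has the following properties.*

*(a) $D_\delta\ge0$, and $D_\delta(x,u_\delta(x))=0$.*

*(b) Let $u^Tu_0(x)\ge0$, and let $\eta$ be smaller than a constant independent of $\delta$. Suppose that $\operatorname{dist}(x,\tilde x)\le\eta$, $\tilde D\ge0$, and $-\eta^2\le\tilde D-D_\delta(x,u)\le\eta$. Then some $\tilde u\in\mathbb B$ with $|\tilde u-u|\le C\eta$ satisfies $D_\delta(\tilde x,\tilde u)=\tilde D$.*

*Proof.* See Appendix.

From now on $\delta=\sqrt W>0$, $\Theta_\pm=\Theta_{\pm\delta}$ and $f_\pm=g_{\pm\delta}$. By (a), every step satisfies

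$$\Theta_+(x')\le f_+(\Theta_+(x)),\qquad \Theta_-(x')\ge f_-(\Theta_-(x)), \tag{4}$$

and either equality can be attained from any $x$. Hence $\rho_\pm=\rho(f_\pm)$.

A step has *type* $\pm$ if it is given by some $u$ with $\pm u^Tu_0(x)\ge0$. Every step has at least one type. The next lemma shows that (4) is the only obstacle to realizing a chain of steps with small jumps.

**Lemma 3.** *Let $\eta>0$ be small, depending on $W$, and put $\zeta=\delta\eta^2$. Take points $x_0,\dots,x_k\in U$ and signs $\varsigma_0,\dots,\varsigma_k$. For $j<k$, let $(x_j,t_j,x_j')$ be a step of type $\varsigma_j$ with $\operatorname{dist}(x_j',x_{j+1})\le\zeta$. Suppose there are numbers $a_j$ with $|a_j-\Theta_{\varsigma_j}(x_j)|\le\zeta$ such that*

$$a_{j+1}\le f_+(a_j)\ \text{ if }\varsigma_j=\varsigma_{j+1}=+,\qquad a_{j+1}\ge f_-(a_j)\ \text{ if }\varsigma_j=\varsigma_{j+1}=-.$$

*Then some execution has timing within $C\eta$ of $(t_0,\dots,t_{k-1})$.*

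*Proof.* See Appendix.

### B. State Set and Transition Relations

A *grid* is a nonempty, discrete, closed, 1-periodic subset of $\mathbb R$. Given a grid, $\hat f(\theta)$ denotes the least grid point that is at least $f(\theta)$. Adding points to the grid can only decrease $\hat f$.

**Lemma 4.** *Let $f$ be a $C^2$ circle diffeomorphism with rotation number $\rho$, and let $\zeta>0$. There is an integer $b$ with the following property. For every $H\le\infty$ and every fraction $p/q\in[\rho,\rho+1/(bH)]$, some grid with at most $bq$ points per period satisfies*

$$\hat f^{\,k}(\theta)\le f^k(\theta+\zeta)+\zeta\qquad\text{for all }\theta\text{ and all }k\le H. \tag{5}$$

*Proof.* See Appendix.

**Proposition 3.** *For $0<W\le W_0$ and $\varepsilon>0$, there is a constant $C'$ such that $\operatorname{size}(H,\varepsilon)\le C'Q(1/(C'H))$ for all $H\le\infty$.*

*Proof.* Choose $\eta$ in Lemma 3 with $C\eta\le\varepsilon/2$, and put $\zeta=\delta\eta^2$. Take a grid for $f_+$ from Lemma 4, using a fraction of least denominator. Take a grid for $f_-$ from the mirror image of that lemma. If no suitable fraction exists, there is nothing to prove. Add the half-integers to both grids.

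Partition $U$ into finitely many sets of diameter at most $\zeta$. Refine this partition by the preimages under $\Theta_+$ of the arcs $(a,a']$ between consecutive grid points, and call the result $\mathcal P_+$. Define $\mathcal P_-$ from $\Theta_-$ and its grid, using arcs $[a,a')$. Each cell represents a cone in $\mathbb R^n$.

Fix a rational $\kappa\in(0,\varepsilon/2]$. The simple TSA is as follows:

- The locations are the pairs $(\varsigma,\mathcal R)$ with $\varsigma=\pm$ and $\mathcal R\in\mathcal P_\varsigma$. All of them are initial.
- There is an edge from $(\varsigma,\mathcal R)$ to $(\varsigma',\mathcal R')$ with guard $[i\kappa,(i+1)\kappa]$ if some step of type $\varsigma$ leads from $\mathcal R$ to $\mathcal R'$ in a time belonging to that interval.
- The invariant is any common upper bound of the guards.

This automaton is sound and has the stated size.

Consider a run with $k\le H$ edges. Choose a step $(x_j,t_j,x_j')$ witnessing each edge, put $x_k=x'_{k-1}$, and let $\vartheta_j=\Theta_{\varsigma_j}(x_j)$. The points $x_j'$ and $x_{j+1}$ lie in the same cell. On a maximal block of consecutive signs $+$, (4) therefore gives $\vartheta_{j+1}\le\hat f_+(\vartheta_j)$. On such a block put

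$$a_j=\min_i f_+^{\,j-i}(\vartheta_i+\zeta),$$

where $i\le j$ ranges over the block. Then $a_{j+1}\le f_+(a_j)$ and $a_j\le\vartheta_j+\zeta$, while (5) gives $a_j\ge\vartheta_j-\zeta$. Blocks of signs $-$ are treated symmetrically. By Lemma 3, the delays of the run are within $\kappa+C\eta\le\varepsilon$ of a real timing. ∎

### C. Lower Bound

An automaton sees only timings. The next lemma shows that the timing reveals the phase.

**Lemma 5.** *There are integers $d,m\ge1$, a number $\varepsilon_0>0$, and a continuous map $\psi:U\to\mathbb R/\mathbb Z$ of degree $d$, such that the following hold for $W\le W_0$.*

*(a) Along every step, the lift of $\psi$ increases by $d\rho_0$, up to an error smaller than $1/8$.*

*(b) If two executions of length $m$ have timings within $6\varepsilon_0$ of each other, then the values of $\psi$ at their final states differ by less than $1/8$ modulo 1.*

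*Proof.* See Appendix.

**Proposition 4.** *Let $\mathcal A$ be a simple TSA with location set $L$. Suppose every element of $\mathcal T_k$ is within $2\varepsilon_0$ of an element of $\mathcal L_k(\mathcal A)$, for all $k$. Suppose the converse holds for $k\le H$. Then $Q(C/H)\le C|L|$.*

*Proof.* Round delays to the nearest element of $\varepsilon_0\mathbb Z$. Say that a word over $\varepsilon_0\mathbb Z$ *matches* an execution if it is within $3\varepsilon_0$ of its timing. Call the word *admissible* if it matches some execution.

For each admissible word $w$ of length $m$, fix a matching execution, and let $\Psi(w)$ be the value of $\psi$ at its final state. To an admissible word $w_1\cdots w_{m+1}$ assign the weight in $[d\rho_0-\frac12,d\rho_0+\frac12)$ that is congruent modulo 1 to

$$\Psi(w_2\cdots w_{m+1})-\Psi(w_1\cdots w_m).$$

Lemma 5 then has the following consequence.

> (∗) If $w_1\cdots w_k$ matches an execution with states $x_0,\dots,x_k$, and $m\le i\le j\le k$, then the weights of the windows ending at positions $i+1,\dots,j$ sum to $\psi(x_j)-\psi(x_i)$, up to an error smaller than $1/4$.

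Indeed, by (b) the value of $\Psi$ at position $i$ is congruent to $\psi(x_i)+e_i$ with $|e_i|<1/8$. By (a), the next weight equals $\psi(x_{i+1})-\psi(x_i)+e_{i+1}-e_i$, and the sum telescopes.

Form a graph whose vertices are the pairs $(l,w)$, with $l\in L$ and $w$ admissible of length $m$. It has $V\le C|L|$ vertices. Draw an arc from $(l,w_1\cdots w_m)$ to $(l',w_2\cdots w_{m+1})$ if $w_1\cdots w_{m+1}$ is admissible and an edge from $l$ to $l'$ allows a delay that rounds to $w_{m+1}$. Give the arc the weight of that word. Every cycle has integer weight. Call a vertex initial if it arises from a run with $m$ edges. Since $\mathcal A$ is simple, every walk from an initial vertex spells the rounded delays of a run.

Take an execution of length $k$ with equality in the first part of (4) at every step. A run within $2\varepsilon_0$ of its timing gives a walk from an initial vertex. The function $\psi-d\Theta_+$ is bounded, so by (∗) the walk has weight at least $dk\rho_+-C$. Decompose the walk into simple cycles and a simple path, and let $k\to\infty$. We obtain a reachable cycle of some length $r\le V$ whose weight $p\in\mathbb Z$ satisfies $p\ge dr\rho_+$.

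Suppose first that $2m+4V\le H<\infty$. Reach this cycle by a shortest path and traverse it $i$ times, where $H/2\le ir\le H-m-V$. The resulting word comes from a run with at most $H$ edges, so it matches an execution. By (∗) and (4), $ip\le d\,ir\rho_++C$. Hence

$$\rho_+\le\frac p{dr}\le\rho_++\frac CH,\qquad dr\le C|L|.$$

For $H=\infty$, let $i\to\infty$. If $H<2m+4V$, use the fraction $\lceil H\rho_+\rceil/H$ instead. The argument for $\rho_-$ is symmetric. ∎

### D. Existence and Size of Timed Safety Automata

**Theorem 1** (Dichotomy). *Under Assumption 1 there are $W_0,\varepsilon_0>0$ such that the following hold for every $0<W\le W_0$.*

1. *If $\rho_-(W)$ and $\rho_+(W)$ are both rational, then for every $\varepsilon>0$ some sound simple TSA has $\operatorname{err}_\infty\le\varepsilon$.*
2. *Otherwise every TSA, sound or not and with any number of clocks, has $\operatorname{err}_\infty\ge\varepsilon_0$.*

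*Proof.* Part 1 is Proposition 3 with $H=\infty$.

For part 2, suppose $\operatorname{err}_\infty(\mathcal A)<\varepsilon_0$. The delays of $\mathcal A$ are then bounded. Choose a rational unit $\kappa<\varepsilon_0$ that divides all its constants, and add a clock that every edge resets. Form the clock regions with unit $\kappa$, taking the maximal constants larger than all delays. Region equivalence has finitely many classes and is a time-abstract bisimulation [18], [19].

Define a simple TSA whose locations are the reachable classes at the start or just after an event. Join two classes by an edge with guard $[i\kappa,(i+1)\kappa]$ if the next event can lead from one to the other with the added clock in that interval. This TSA generates all delay sequences of $\mathcal A$. By the bisimulation property, each of its runs is within $\kappa$ of a run of $\mathcal A$. Proposition 4 with $H=\infty$ now gives $Q(0)<\infty$, a contradiction. ∎

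**Theorem 2** (Size). *Under Assumption 1, for $0<W\le W_0$, $0<\varepsilon\le\varepsilon_0$ and all $H\le\infty$,*

$$\frac1C\,Q\Big(\frac CH\Big)\ \le\ \operatorname{size}(H,\varepsilon)\ \le\ C'\,Q\Big(\frac1{C'H}\Big).$$

*Here $C$ is independent of $W,\varepsilon,H$, and $C'$ is independent of $H$.*

*Proof.* Combine Propositions 3 and 4. ∎

**Remark 1.** Since $Q(s)\le\lceil1/s\rceil$, the size is always $O(H)$. Suppose one of $\rho_\pm$ is badly approximable and the other is rational or badly approximable. Continued fractions then give $Q(s)\asymp s^{-1/2}$, so the optimal size is of order $\sqrt H$.

## IV. Example: The Exceptional Disturbance Bounds

Let $\mathcal B$ be the set of $W\in(0,W_0]$ for which part 2 of Theorem 1 applies.

**Theorem 3.**

1. *Under Assumption 1, $\mathcal B\cap(0,W_1)$ has positive measure for every $W_1>0$.*
2. *Consider the planar designs (3) with $A,B,E\in\mathbb R^{2\times2}$. For a set of parameters $(A,B,E,\beta,\gamma)$ of positive measure, Assumption 1 holds and, if $W_0$ is small enough, $\mathcal B$ is nowhere dense.*

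*Proof of part 1.* By Lemma 1, from every $x$ there is a step with $\Theta_0(x')\ge g_0(\Theta_0(x))+c\delta$, where $c>0$. In a coordinate that conjugates $g_0$ to a rotation, each such step gains a fixed positive amount over $\rho_0$. Hence $\rho(g_\delta)=\rho_+(\delta^2)>\rho_0$ for $\delta>0$, and Proposition 1 applies. ∎

Part 2 is proved in the Appendix, by perturbing the following design. Identify $\mathbb R^2$ with $\mathbb C$, and let $\lambda_*$ denote the parameters

$$A=1+2i,\qquad B=I,\qquad E=\operatorname{diag}(1,0),\qquad\beta=\tfrac14,\qquad\gamma^{-2}=0.$$

Then $P=(1+\sqrt2)I$ and $\xi_0(t,x)=(1+z(t))x$, where

$$z(t)=\frac{-\sqrt2+2i}{1+2i}\,\big(e^{(1+2i)t}-1\big).$$

The event occurs when

$$|z|^2=\frac{(1-\beta^2)/2+(1+\sqrt2)^2}{1-\beta^2+(1+\sqrt2)^2}\approx0.9307.$$

The function $|z|^2$ has positive derivative on $(0,\pi/2]$. The event time is $\tau_*\approx0.337$, and $z(\tau_*)\approx-0.797+0.544i$. At that time $\operatorname{Re}(\bar z(1+z))\approx0.134\ne0$ and $\operatorname{Im}(\dot z/(1+z))>0$. So item 1 of Assumption 1 holds, and $f_0$ is a rotation. Both its angle and the event time have nonzero derivative with respect to $\beta$.

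**Remark 2.** Take a planar design from part 2 and append uncontrolled modes $\dot y=-ay+\omega_2$, with $a$ large. Then (3) has a block-diagonal solution. The unit circle of the original plane is invariant, with normal multiplier $e^{-a\tau_0}/|\xi_0(\tau_0)|<1$. Hence Assumption 1 is satisfied by designs (3) in every dimension.

## V. Conclusions and Future Work

Under Assumption 1 and for small disturbances, the spurious behavior of a timing abstraction can be removed, to any tolerance, exactly when both extremal rotation numbers are rational. For the designs in part 2 of Theorem 3, this happens on a set of bounds $W$ that contains an open dense set. On a set of positive measure, however, no choice of cones, clocks or solver can achieve it. There, a model with small error must restrict its horizon, at the cost given by Theorem 2, or describe a different disturbance bound, in the spirit of [7].

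The results compare sequences of inter-event times, and they assert neither a bisimulation nor an algorithm for the cones. They do not cover large $W$, or rank-deficient $E$ as in the numerical example of [1]. For $n>2$ they concern initial directions in $U$. Removing these restrictions is left open.

## Appendix

**Lemma 1:** The disturbance contributes to $\xi(t)$ an arbitrary element of $\delta R(t)$, where $R(t)$ is the symmetric convex body with support function

$$h(t,\ell)=\int_0^t|E^Te^{A^Ts}\ell|\,ds .$$

Since $E$ has rank $n$, $h$ is analytic for $t>0$ and $\ell\ne0$, and its Hessian in $\ell$ is positive definite on $\ell^\perp$. So $R(t)$ has a smooth boundary of positive curvature. Choose a smooth family of odd diffeomorphisms $Y_t:\mathbb B\to R(t)$, for example radial ones that are linear near 0.

Since $\nu^T\dot\xi_0>0$, there is a window of fixed length around $\tau_0(x)$ with the following property for small $|\delta|$. Along every admissible solution, the left side of (2) is smaller than the right side before the window, increases strictly within it, and crosses the right side there. A solution that lies on (2) at a time in the window therefore has its event at that time.

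Let $T$ be the time in the window at which $\xi_0(t,x)+\delta Y_t(u)$ lies on (2), and let $G$ be the direction of that point. These maps are smooth by the implicit function theorem. They parametrize all steps, and they have the stated symmetry because $Y_t$ is odd.

Finally, $\partial_\delta G(x,u,0)=J_xY_{\tau_0}(u)$. Here $J_x$ is the projection onto $\nu^\perp$ along $\dot\xi_0$, followed by the derivative of $\xi\mapsto\xi/|\xi|$. It is onto because $\nu^T\xi_0\ne0$. The last claim thus concerns a nonzero linear function on $R(\tau_0)$, and follows from positive curvature. ∎

**Lemma 2:** Write $\sim$ for equality up to a positive factor. Following the boundary map of [13], define $(x,\ell)\mapsto(x',\ell')$ on directions of covectors by

$$x'=G(x,u,\delta),\qquad \ell\sim\ell'\partial_xG,\qquad \delta^{-1}\ell'\partial_uG\sim u^T,\qquad |u|=1. \tag{6}$$

The expression $\delta^{-1}\partial_uG$ is smooth at $\delta=0$. There, (6) selects the nondegenerate maximum of Lemma 1. By the implicit function theorem, (6) defines a smooth family of local diffeomorphisms, which at $\delta=0$ is the cotangent lift of $f_0$.

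For this lift, the graph of $d\Theta_0$ is invariant and carries the dynamics of $f_0$. Over $\Gamma$, represent hyperplanes near $\ker d\Theta_0$ as graphs of linear maps $\ker d\Theta_0\to T\Gamma$. Iteration expands these maps exponentially, since $\ker d\Theta_0$ is contracted and the exponent along $\Gamma$ is zero. Proposition 2 therefore applies to the curve $\{(x,d\Theta_0(x)):x\in\Gamma\}$.

Its stable manifold persists as a graph $\ell=\ell_\delta(x)$ over $U$. On this graph, (6) defines $u_\delta(x)$ and the map $\Phi_\delta(x)=G(x,u_\delta(x),\delta)$. The proposition supplies $\Theta_\delta$ and $g_\delta$ with $\Theta_\delta\circ\Phi_\delta=g_\delta\circ\Theta_\delta$. In particular $D_\delta(x,u_\delta(x))=0$.

We claim that $\ell_\delta\sim d\Theta_\delta$. Since $u_\delta^TDu_\delta=0$, (6) gives $\ell_\delta(\Phi_\delta(x))D\Phi_\delta\sim\ell_\delta(x)$. So the field $\ker\ell_\delta$ is invariant. It is close to $\ker d\Theta_0$, so it is contracted by a fixed factor $\mu'<1$. On the other hand,

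$$d\Theta_\delta(D\Phi_\delta^kv)=(g_\delta^k)'\,d\Theta_\delta(v),$$

and for small $|\delta|$ the factor $(g_\delta^k)'$ decays more slowly than $\mu'^k$. Hence $d\Theta_\delta$ vanishes on $\ker\ell_\delta$, which proves the claim. By (6), $u_\delta(x)$ is then a critical point of $D_\delta(x,\cdot)$ restricted to $\partial\mathbb B$.

The deficiency extends as a $C^5$ function to $\delta=0$, where

$$D_0(x,u)=d\Theta_0\big[\partial_\delta G(x,u_0(x),0)-\partial_\delta G(x,u,0)\big].$$

By Lemma 1, for $u$ outside a fixed neighborhood of $u_0(x)$, $D_\delta$ is positive. If moreover $u^Tu_0(x)\ge0$, neither $D_\delta$ nor its restriction to $\partial\mathbb B$ has a critical point near $u$. There (b) follows from the implicit function theorem, uniformly by compactness.

Near $u_0(x)$, the Morse lemma with parameters gives coordinates $(s,w)$ for $u$, of class $C^1$ jointly with $(x,\delta)$, in which $\mathbb B=\{s\ge0\}$ and $D_\delta=|w|^2$ on $s=0$. We have $\partial_sD_\delta>0$, so we may replace $s$ by $D_\delta-|w|^2$. Then $D_\delta=s+|w|^2$, which completes the proof of (a).

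For (b), put $D=D_\delta(x,u)$ and keep the coordinates of $u$ fixed while moving $x$ to $\tilde x$. If $\tilde D\ge D$, increase $s$ by $\tilde D-D\le\eta$. Otherwise replace $(s,w)$ by $(\alpha^2s,\alpha w)$, where $\alpha^2=\tilde D/D$. This changes $s$ by at most $\eta^2$, and $w$ by at most $\sqrt D-\sqrt{\tilde D}\le\eta$. ∎

**Lemma 3:** Let $C_0\delta$ bound the Lipschitz constants of $\Theta_+-\Theta_-$ and $\Theta_\pm-\Theta_0$. Put $\sigma=(C_0+1)\delta\eta$, and assume $\eta\le\delta$. We construct an execution with states $\tilde x_j$ such that

$$\operatorname{dist}(\tilde x_j,x_j)\le\eta,\qquad 0\le\varsigma_j\big(\Theta_{\varsigma_j}(\tilde x_j)-a_j\big)\le2\sigma. \tag{7}$$

Start from a point $\tilde x_0\in U$ within $C\zeta$ of $x_0$ and with $\Theta_{\varsigma_0}(\tilde x_0)=a_0$. It exists because the phases have no critical points on $U$ or on $\partial U$.

Assume (7) at index $j$. By symmetry take $\varsigma_j=+$, and let $u$ be the parameter of the given step. Then

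$$-\zeta\le\Theta_+(\tilde x_j)-\Theta_+(x_j)\le3\sigma. \tag{8}$$

We aim at the next phase

$$a=\begin{cases}a_{j+1}&\text{if }\varsigma_{j+1}=+,\\ \Theta_+(x_{j+1})-\sigma&\text{if }\varsigma_{j+1}=-.\end{cases}$$

This requires the deficiency $\tilde D=\delta^{-1}[f_+(\Theta_+(\tilde x_j))-a]$. With $D=D_\delta(x_j,u)$, we have

$$\delta(\tilde D-D)=\big[f_+(\Theta_+(\tilde x_j))-f_+(\Theta_+(x_j))\big]+\big[\Theta_+(x_j')-a\big].$$

By (8), the first bracket lies in $[-C\zeta,C\sigma]$. The second is $O(\zeta)$ in the first case and $\sigma+O(\zeta)$ in the second. Thus $-C\eta^2\le\tilde D-D\le C\eta$.

In the first case $\tilde D\ge0$, because $f_+(\Theta_+(\tilde x_j))\ge f_+(a_j)\ge a_{j+1}$. In the second case $\tilde D\ge D\ge0$ for small $\eta$. Lemma 2(b) therefore gives $\tilde u$ with $|\tilde u-u|\le C\eta$ such that $\tilde x_{j+1}=G(\tilde x_j,\tilde u,\delta)$ has $\Theta_+(\tilde x_{j+1})=a$. The time of this step is within $C\eta$ of $t_j$.

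In the adapted metric, the derivative of $G$ in $(x,u)$ satisfies

$$|DG(v,v')|\le\mu|v|+C|d\Theta_0(v)|+C\delta(|v|+|v'|).$$

By (8), $|\Theta_0(\tilde x_j)-\Theta_0(x_j)|\le C\delta\eta$. Integrating from $(x_j,u)$ to $(\tilde x_j,\tilde u)$ along a geodesic gives

$$\operatorname{dist}(\tilde x_{j+1},x_{j+1})\le\mu\eta+C\delta\eta+C\eta^2+\zeta\le(\mu+C\delta)\eta.$$

This is at most $\eta$ if $W_0$ is small.

The second condition in (7) is immediate when $\varsigma_{j+1}=+$. When $\varsigma_{j+1}=-$, the difference $\Theta_-(\tilde x_{j+1})-\Theta_-(x_{j+1})$ is within $C_0\delta\eta$ of $-\sigma$. Hence $a_{j+1}-\Theta_-(\tilde x_{j+1})$ is within $C_0\delta\eta+\zeta\le\sigma$ of $\sigma$, as required. ∎

**Lemma 4:** Suppose $\rho$ is irrational, and let $\chi\circ f=\chi+\rho$ be the Denjoy conjugacy. Use the grid $\chi^{-1}(\frac1{bq}\mathbb Z)$. Translation by $p/q\ge\rho$ preserves $\frac1{bq}\mathbb Z$. So for $k\le H$,

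$$\chi(\hat f^{\,k}(\theta))\le\chi(\theta)+\frac1{bq}+\frac{kp}q\le\chi(f^k(\theta))+\frac2b .$$

Uniform continuity of $\chi^{-1}$ gives (5) for large $b$.

Now let $\rho=p_0/q_0$. It suffices to find one grid that works for all $k$. Let $\Pi=\{\theta:f^{q_0}(\theta)=\theta+p_0\}$. Cut the circle into short closed intervals. In each one that meets $\Pi$, take the first and the last point of $\Pi$, and let $Z_0$ be the grid formed by their orbits. For consecutive points $a<a'$ of $Z_0$, either $f^k(a')-f^k(a)\le\zeta$ for all $k$, or $(a,a')$ misses $\Pi$.

Use a fine grid containing $Z_0$. Since $Z_0$ is invariant, $\hat f^{\,k}(\theta)\le f^k(a')$ for $\theta\in(a,a']$. This proves (5) in the first alternative, and also whenever $\theta+\zeta\ge a'$. Two cases remain, both with $\theta<a'-\zeta$.

- *$f^{q_0}>\mathrm{id}+p_0$ on $(a,a')$.* Then $f^k(a')-f^k(a+\zeta)\to0$. This gives (5) for all $k$ beyond a threshold independent of the grid.
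- *$f^{q_0}<\mathrm{id}+p_0$ on $(a,a')$.* Choose $c\in(a,a')$ and $j$ such that $f^i(c)<f^i(a)+\zeta$ for $0\le i<q_0$, and $f^{jq_0}(a'-\zeta)<c+jp_0$. Also $f^{q_0}(c)<c+p_0$. For a fine grid, these finitely many strict inequalities hold with $\hat f$ in place of $f$ on the left. They imply $\hat f^{\,k}(\theta)\le f^k(a)+\zeta$ for $k\ge jq_0$.

Finitely many values of $k$ are left. For each of them, $\hat f^{\,k}\to f^k$ uniformly as the mesh tends to zero. ∎

**Lemma 5:** Let $\chi$ conjugate $g_0$ to the rotation by $\rho_0$. In the coordinate $\chi\circ\Theta_0$ on $\Gamma$, the function $\tau_0$ is continuous and non-constant. Its group of periods is therefore $\frac1d\mathbb Z$ for some $d\ge1$. Put $\psi=d\,\chi\circ\Theta_0$. Then (a) holds for small $W$, by uniform continuity.

Suppose (b) fails along a sequence with $m\to\infty$ and $\varepsilon_0,W\to0$. By compactness, we obtain two backward orbits of $f_0$ in $U$ with identical timings, whose endpoints have values of $\psi$ at least $1/8$ apart modulo 1. Backward orbits in $U$ lie on $\Gamma$ and are dense in it. Their constant difference in the coordinate $\chi\circ\Theta_0$ is therefore a period of $\tau_0$. So the two values of $\psi$ agree modulo 1, a contradiction. ∎

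**Theorem 3, part 2:** Near $\lambda_*$, use the parameters $\lambda=(A,B,E,\beta,\gamma^{-2})$, with $\det E$ as a coordinate in place of $E_{22}$. The solution $P$ is analytic in $\lambda$. Let $\Lambda$ be the part of a small open box around $\lambda_*$ where $\det E>0$ and $\gamma^{-2}>0$. It is connected, and $\lambda_*\in\overline\Lambda$. Throughout $\overline\Lambda$, item 1 of Assumption 1 holds and $f_0$ is a circle diffeomorphism. We write $x=e^{i\theta}$ and $\ell=e^{i\varphi}$, and $\nabla$ denotes the gradient in $\ell$.

*Step 1: the extremal maps.* Consider the following equations for $(t,\ell)$:

$$\xi:=\xi_0(t,x)+\delta\nabla h(t,\ell)\ \text{ lies on (2)},\qquad \ell^T\dot\xi_0(t,x)+\delta\,\partial_th(t,\ell)=0. \tag{9}$$

At $\delta=0$ they have the nondegenerate solution $(\tau_0,\ell_0)$, where $\ell_0\perp\dot\xi_0$. We orient $\ell_0$ so that a small displacement $y$ of the curve $\xi_0(\cdot,x)$ changes the angle of its intersection with (2) by $\kappa\,\ell_0^Ty+O(|y|^2)$, with $\kappa>0$.

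The functions $\partial_th$ and $\nabla h$ are Lipschitz in $(t,\ell)$, uniformly on $\overline\Lambda$. To see this, first replace $E$ by a single column $v\neq0$, and call the resulting support function $h_v$. Then

$$\nabla h_v=\int_0^te^{As}v\,\operatorname{sign}(\ell^Te^{As}v)\,ds.$$

This is $C|v|$-Lipschitz, since $A$ has non-real eigenvalues and so the zeros of $s\mapsto\ell^Te^{As}v$ are uniformly simple. The general case follows from $h=\frac14\int_0^{2\pi}h_{v(\alpha)}\,d\alpha$, where $v(\alpha)=Ee^{i\alpha}$.

By the contraction principle, (9) has a unique solution near $(\tau_0,\ell_0)$ for $|\delta|\le\delta_1$, with $\delta_1$ uniform on $\overline\Lambda$. Let $F_{\lambda,\delta}(\theta)$ be the angle of $\xi$. This function is continuous for $\lambda\in\overline\Lambda$, and analytic in all variables for $\lambda\in\Lambda$. It is Lipschitz in $(\theta,\delta)$, with

$$\partial_\theta F=f_0'+O(\delta)>0,\qquad \partial_\delta F=\kappa h(\tau_0,\ell_0)+O(\delta)>0 .$$

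Suppose $\lambda\in\Lambda$ satisfies Assumption 1 and $\delta\ne0$ is small. The extremal step of Lemma 2 then ends at a point $\xi=\xi_0+\delta\nabla h(t,\ell)$, with $\ell$ near $\ell_0$. As $\varphi$ varies, $t$ is determined by (2). The angle is a local coordinate on (2), so extremality gives

$$\frac{d\xi}{d\varphi}=(\dot\xi_0+\delta\,\partial_t\nabla h)\frac{dt}{d\varphi}+\delta\,\nabla^2h\,(i\ell)=0 .$$

The last term is nonzero and orthogonal to $\ell$. Hence $dt/d\varphi\neq0$, and multiplying by $\ell^T$ yields the second equation of (9). Thus $\rho_\pm(W)=\rho(F_{\lambda,\pm\sqrt W})$.

*Step 2: at $\lambda_*$, the map $F$ has infinite order for small $\delta\neq0$.* As for circle maps with break points [14], we show that the singularities of $F$ cannot cancel along an orbit. Here

$$h=\int_0^te^s|\cos(2s-\varphi)|\,ds,\qquad t<\pi/2.$$

This function is $C^1$. It is given by analytic formulas on either side of the two curves on which a zero $s_*$ of the cosine equals $0$ or $t$. Moreover $h+h_{\varphi\varphi}=e^{s_*}$ if there is a zero in $(0,t)$, and $h+h_{\varphi\varphi}=0$ otherwise. Since $ds_*/d\varphi=1/2$, the jumps of $(h_{\varphi\varphi},h_{\varphi\varphi\varphi})$ for increasing $\varphi$ are

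$$(1,\tfrac12)\ \text{ at }s_*=0,\qquad -e^t(1,\tfrac12)\ \text{ at }s_*=t. \tag{10}$$

The solution of (9) has $t=\tau_*+O(\delta)$ and $\varphi=\theta+\varphi_0+O(\delta)$ in the Lipschitz norm, for a constant $\varphi_0$. So it crosses each curve once per half-turn. The map $F$ commutes with the half-turn, and we view it on $\mathbb R/\pi\mathbb Z$. There it is analytic except at two points $\theta_1,\theta_2$.

It is also $C^1$. Indeed, (9) gives $\ell^Td\xi/d\theta=\ell^T\partial_\theta\xi_0$, and differentiating (2) determines $\nu^Td\xi/d\theta$, where $\nu=M(\xi-x)$. Both expressions are continuous, and $\ell,\nu$ are independent.

Solving (9) with each analytic formula for $h$ gives, in $C^3$ on each piece,

$$F(\theta)=\theta+\text{const}+\delta\kappa\,h(\tau_*,\theta+\varphi_0)+O(\delta^2).$$

Let $n_i$ and $s_i$ be the jumps at $\theta_i$ of $F''/F'$ and of the Schwarzian derivative of $F$. By (10), $n_i\ne0$ and

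$$\frac{s_1}{n_1^2}+\frac{s_2}{n_2^2}=\frac{1-e^{-\tau_*}+O(\delta)}{2\delta\kappa}\ne0. \tag{11}$$

Suppose $F$ has finite order $q$, so that every point has least period $q$. Both jumps of $F^q$ at $\theta_1$ must vanish. Since $n_1\ne0$, this forces $\theta_2=F^j(\theta_1)$ for some $0<j<q$. With $\alpha=(F^j)'(\theta_1)$, the chain rules give $n_1+n_2\alpha=0$ and $s_1+s_2\alpha^2=0$. These contradict (11). We decrease $\delta_1$ so that this step holds for $0<|\delta|\le\delta_1$.

*Step 3: mode locking.* Put $\rho_*=\rho(F_{\lambda_*,0})$. Shrink $\Lambda$ so that, for all $\lambda\in\overline\Lambda$, a fixed open interval $J$ contains $\rho(F_{\lambda,0})$ and lies strictly between $\rho(F_{\lambda,-\delta_1})$ and $\rho(F_{\lambda,\delta_1})$.

For $p/q\in J\setminus\{\rho_*\}$, the equation $F_{\lambda,\delta}^q(0)=2\pi p$ has a unique solution $\delta(\lambda)$. It is continuous on $\overline\Lambda$ and analytic on $\Lambda$, and $\delta(\lambda_*)\ne0$. By Step 2, for some $\theta$ the function

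$$\lambda\mapsto F^q_{\lambda,\delta(\lambda)}(\theta)-\theta-2\pi p$$

is nonzero at $\lambda_*$. Being analytic on the connected set $\Lambda$, it is nonzero almost everywhere. At such a $\lambda$, the function $F^q_{\lambda,\delta}-\mathrm{id}-2\pi p$ takes both signs for all $\delta$ in an interval adjacent to $\delta(\lambda)$. The rotation number equals $p/q$ on that interval.

For almost every $\lambda$, this holds for all these fractions at once. The function $\delta\mapsto\rho(F_{\lambda,\delta})$ is continuous and monotone, and it is never constant at an irrational value. So every interval of small $\delta$ contains a subinterval on which it is rational. Applying this to $\delta$ and then to $-\delta$ shows that every interval of small $W$ contains a subinterval on which both $\rho_\pm$ are rational. Hence $\mathcal B$ is nowhere dense, provided Assumption 1 holds.

*Step 4: Assumption 1.* When the other parameters are close to those of $\lambda_*$, the number $\rho_0$ is not constant in $\beta$. By Proposition 1 and Fubini's theorem, it is irrational on a subset of $\Lambda$ of positive measure.

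It remains to show that $\tau_0$ is non-constant for almost every $\lambda$. By analyticity, one such $\lambda\in\Lambda$ suffices. Fix $A,B$ as in $\lambda_*$ and admissible $E,\gamma$ near it. Put $S=P^2$, and define $X(t)$ by $X(t)x=\xi_0(t,x)-x$. Neither depends on $\beta$. If $\tau_0$ were constant in $x$ for every $\beta$, then (2) would give

$$X^TSX-S=(1-\beta^2)\big(\tfrac12I-X^TX\big)$$

at $t=\tau_0$, which ranges over an interval as $\beta$ varies. The matrices $X^TSX-S$ and $\frac12I-X^TX$ would then be linearly dependent for all $t$, by analyticity. At $t=0$ this makes $S$, and hence $P$, a multiple of $I$. Since $A+A^T=2I$ and $\gamma^{-2}>0$, equation (3) would make $EE^T$ a multiple of $I$. This is false near $\lambda_*$. ∎
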